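# Limits of Joint Wind Power Planning and Operations with Few Samples per Scenario

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a wind farm plan can be chosen and certified when operating conditions are divided into $S$ scenarios with $N$ observed days each. The decision-dependent Wasserstein model of Chen et al. (2025) adds a safety margin of order $N^{-1/2}$, whatever the value of $S$. We value a plan by its cost under optimal operation. We assume independent days, log-concave wind resources with unbiased forecasts, known convex operating constraints, and reserve prices bounded away from zero. For a fixed system size, number of plans and confidence level, and for $N$ above a constant, we prove that the minimax excess cost has order
$$\frac1{\sqrt{NS}}+\frac1{N\log(e+S)}+\frac1{N^2}.$$
In contrast, an example shows that the Wasserstein model loses order $1/N$ for every value of a common radius multiplier. With identical units and ample, inexpensive reserves, the last two terms become $(N\log(e+S))^{-3/2}$ and $N^{-3}$. The matching upper bound allows reserves to be coupled across units and periods. It rests on a replacement principle for convex programs with independent separable noise. The resulting rule establishes the statistical limit and is not computationally efficient.

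## 1. Introduction

Wind capacity is planned from short measurement records and then operated for decades. Because wind conditions change with the season and the weather regime, planners divide the record into scenarios and model operations separately in each. A finer division describes operations better, but it leaves fewer observations for each operating problem.

Chen et al. (2025) treat this setting by two-stage distributionally robust optimization. All scenarios share the turbine counts, and each has its own dispatch and reserves. For log-concave resources, they surround the aggregated output of every scenario and period with a Wasserstein ball whose radius is a multiple of its standard deviation. A multiplier of order $N^{-1/2}$ then bounds the out-of-sample cost of a fixed plan (their Theorem 4). This order is familiar from the theory of a single stochastic program (Guigues et al. 2017, Gao 2023). However, a plan is judged by its average over $S$ scenarios, where independent errors cancel. What survives averaging is the optimism of the reserves fitted in each scenario, a form of the incidental parameter problem of Neyman and Scott (1948). We ask how much of this error any method can remove.

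Earlier work on nested problems gives errors of order $1/N$ for sample averages under smoothness conditions (Hu et al. 2020), and reduces bias by jackknifing or smoothing (Gordy and Juneja 2010, Dentcheva and Lin 2021). Gupta et al. (2024) debias the performance of a data-driven policy for linear objectives, which is a different target from the optimal operating cost.

The closest results concern $S$ coins tossed $N$ times each. Tian et al. (2017) and Vinayak et al. (2019) show that the distribution of the coin biases can be learned at the optimal rates $1/N$ and $(N\log S)^{-1/2}$ in their respective ranges of $S$. Those results cover Lipschitz functions of one probability. An operating cost is instead the value of a constrained program, and it depends on several unknown distributions.

Our contributions are as follows.

1. We construct a system with one site and one thermal unit on which every planning rule has worst-case excess cost of order at least $(NS)^{-1/2}+(N\log(e+S))^{-1}+N^{-2}$. The resources are bounded and log-concave, and the bound also applies to the slack of any valid cost certificate.
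2. We give a two-site example in which the Wasserstein model loses order $1/N$ simultaneously for all values of a common radius multiplier. Tuning this multiplier therefore cannot reach the limit.
3. We attain the lower bound under the assumptions of Section 2, which allow arbitrary known convex constraints on dispatch and reserves, provided that reserves can always be lowered. The constants depend on the system size and a price ratio. The main tool is Lemma 2, which reduces bias correction for a coupled program to bias correction for one count at a time.
4. We determine what the assumptions are worth. As $S\to\infty$, the optimal error is of order $N^{-1}$ for bounded resources, $N^{-2}$ for log-concave resources, and $N^{-3}$ when reserves are also ample in the sense of Definition 1.

Moment matching and polynomial bias correction are due to Lepski et al. (1999) and were developed by Cai and Low (2011) and, with Poisson sampling, by Wu and Yang (2016). Our kernel is a Poisson analogue of the deconvolution kernel of Stefanski and Carroll (1990). To our knowledge, the rates with limits $N^{-2}$ and $N^{-3}$ and their attainment for coupled programs are new.

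### 1.1. Organization

Section 2 states the model. Section 3 presents the lower bounds, and Section 4 constructs a matching rule. Section 5 examines the role of the assumptions, and Section 6 concludes. Proofs are in the appendices.

### 1.2. Notation

We write $[n]=\{1,\dots,n\}$ and $[z]_+=\max\{z,0\}$. For a random variable $Y$, $\|Y\|_\ell$ is its $L^\ell$ norm and $\|Y\|_{\psi_1}=\sup_{\ell\ge1}\|Y\|_\ell/\ell$. The positive constants $c,C$ may change between occurrences. They are absolute in the lower bounds. In the upper bounds they depend only on the parameters $G,T,\gamma$ defined below. For $a\in\{1,2,3\}$ and real $S>0$, put
$$\rho_a(N,S)=\frac1{\sqrt{NS}}+\frac1{(N\log(e+S))^{a/2}}+\frac1{N^a}.$$

## 2. Planning Model and Data

### 2.1. Mathematical Formulation

There are $W$ sites, $G$ thermal units, $T$ periods per day, and $S$ scenarios of equal duration. A plan is a vector $\boldsymbol x$ of turbine counts in a finite set $\mathcal X$. In scenario $s$ and period $t$, the vector of outputs per turbine is $\boldsymbol\xi_{st}$, with covariance $\boldsymbol\Sigma_{st}$ and known forecast $\bar{\boldsymbol\xi}_{st}$. The aggregated forecast error is $\zeta_{st}=\boldsymbol x^\top(\boldsymbol\xi_{st}-\bar{\boldsymbol\xi}_{st})$.

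A day-ahead schedule $\boldsymbol y\in\mathcal Y_s(\boldsymbol x)$ consists of a dispatch $\boldsymbol P$ and upward and downward reserves $\bar r_{tg},\underline r_{tg}\ge0$. Given an error $\zeta$, the real-time cost is
$$h_t(\zeta;\boldsymbol y)=\min\Big\{\sum_g\max\{DA_g\alpha_g,-UA_g\alpha_g\}+WC\,w+LS\,l\Big\},$$
where the minimum is subject to $\sum_g\alpha_g+w-l=\zeta$, $-\bar r_{tg}\le\alpha_g\le\underline r_{tg}$, and $w,l\ge0$. Here $DA_g,UA_g$ are adjustment prices, and $WC,LS>0$ are the prices of curtailment and load shedding.

With a continuous convex generation cost $\mathcal C_s$ and reserve prices $UR_g,DR_g$, define
$$V_s(\boldsymbol x)=\min_{\boldsymbol y\in\mathcal Y_s(\boldsymbol x)}\Big\{\mathcal C_s(\boldsymbol P)+\sum_{t,g}(UR_g\bar r_{tg}+DR_g\underline r_{tg})+\sum_t\mathbb E\,h_t(\zeta_{st};\boldsymbol y)\Big\},\tag{1}$$
$$V(\boldsymbol x)=\boldsymbol c^\top\boldsymbol x+\frac1S\sum_sV_s(\boldsymbol x),\qquad V^*=\min_{\boldsymbol x\in\mathcal X}V(\boldsymbol x),$$
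where $\boldsymbol c$ contains the investment costs. The *excess cost* of a plan $\hat{\boldsymbol x}$ is $V(\hat{\boldsymbol x})-V^*$. A *certificate* is a statistic that bounds $V(\hat{\boldsymbol x})$ from above with a stated probability. We measure errors on the decision-dependent scale
$$\sigma_s(\boldsymbol x)=(WC+LS)\sum_t\sqrt{\boldsymbol x^\top\boldsymbol\Sigma_{st}\boldsymbol x},\qquad\sigma(\boldsymbol x)=\Big(\frac1S\sum_s\sigma_s(\boldsymbol x)^2\Big)^{1/2}.$$

**Remark 1.** Problem (1) uses the true distribution because schedules can be revised once the farms are running, whereas the plan cannot. A bound on the cost of a plan under particular feasible schedules also bounds $V$. Our lower bounds therefore cover such certificates too.

### 2.2. Assumptions

**Assumption 1.** For each scenario, we observe $N$ independent copies of $(\boldsymbol\xi_{s1},\dots,\boldsymbol\xi_{sT})$, called days. Samples from different scenarios are independent.

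**Assumption 2.** Each $\boldsymbol\xi_{st}$ is log-concave with mean $\bar{\boldsymbol\xi}_{st}$.

**Assumption 3.** Each $\mathcal Y_s(\boldsymbol x)$ is known, nonempty, compact and convex, and lowering a reserve toward zero preserves feasibility. For some $\gamma\in(0,1/e]$ and all $g$,
$$0\le DA_g\le WC,\qquad0\le UA_g\le LS,\qquad DR_g\ge\gamma\,WC,\qquad UR_g\ge\gamma\,LS.$$

Sites and periods within a day may be dependent, and the laws of different scenarios need not be related. Assumption 3 covers the balance, generation and ramping constraints of Chen et al. (2025), as well as line limits with fixed margins. It does not cover line margins estimated from the sample.

**Definition 1.** Reserves are *ample* if the following conditions hold.

- All units have the same prices, with $DR\le(WC-DA)/3$ and $UR\le(LS-UA)/3$.
- For every $s$ and $\boldsymbol x$, some dispatch of minimum generation cost is feasible together with reserves that cover all forecast errors almost surely.

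## 3. Lower Bounds

### 3.1. A Limit for Every Planning Rule

Consider one site, one unit and one period, with $\mathcal X=\{0,1\}$. The unit has marginal cost $1$ and output range $[0,1+R]$, and the load is $1+R$. Set $WC=LS=1$, $UA=DA=0$ and $UR=DR=5/24$. A turbine produces $1+Z$ and has forecast $1$. In scenario $s$, the error $Z$ has density $f_{\theta_s}$, where
$$f_\theta(z)=\Big(\frac12-\theta\Big)\frac12+\Big(\frac12+\theta\Big)\frac23\min\{1,2-2|z|\},\qquad|z|\le1,\ \ |\theta|\le\frac12.\tag{2}$$
These densities are symmetric and concave on their support. Thus Assumptions 2 and 3 hold, with $\gamma=5/24$ and $\sigma(x)\le2$. If the turbine is built, at most $R$ units of downward reserve are available. Reserves are ample when $R=1$.

**Theorem 1.** *Let $(a,R)=(2,1/2)$ or $(a,R)=(3,1)$, and suppose Assumption 1 holds. For all $N,S\ge1$, there is an investment cost with the following property. For every possibly randomized planning rule $\hat x$, some $\theta_1,\dots,\theta_S$ satisfy*
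$$\mathbb P\{V(\hat x)-V^*\ge c\,\rho_a(N,S)\}\ge2/5.$$
*For these laws, any certificate with confidence $0.9$ exceeds $V^*$ by at least $c\,\rho_a(N,S)$ with probability at least $0.3$.*

The two exponents have different causes. For $R=1/2$, the reserve limit starts to bind at $\theta=0$, so the second derivative of the operating cost jumps there. For $R=1$, the optimal reserve crosses a corner of the density, so the third derivative jumps. The expectation of any statistic of $N$ days is a polynomial of degree at most $N$ in $\theta$, and such a polynomial cannot follow either jump closely.

### 3.2. A Limit for Every Wasserstein Radius

Let $\hat V_s$ be the value of (1) under the empirical distribution. With a common radius multiplier, the reformulation of Chen et al. (2025) minimizes
$$\hat V^\kappa(\boldsymbol x)=\boldsymbol c^\top\boldsymbol x+\frac1S\sum_s\Big[\hat V_s(\boldsymbol x)+\kappa\sum_t\sqrt{\boldsymbol x^\top\hat{\boldsymbol\Sigma}_{st}\boldsymbol x}\Big],\tag{3}$$
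where $\hat{\boldsymbol\Sigma}_{st}$ is the sample covariance and $\kappa\ge0$ includes the Lipschitz constant of $h_t$.

**Theorem 2.** *For every $N\ge C$ and $S\ge CN$, there is a two-site instance that satisfies Assumptions 1–3, has bounded resources and $\sigma(\boldsymbol x)\le2$, and has the following property. With probability at least $0.9$, for all $\kappa\ge0$ simultaneously, the minimizer of (3) has excess cost at least $c/N$.*

The conclusion covers any data-driven choice of $\kappa$, including cross-validation. Each plan in the example uses one site, so the conclusion also covers the variance-only model.

## 4. A Matching Planning Rule

We first estimate $V_s(\boldsymbol x)$ for a fixed scenario and plan, and then average over scenarios.

### 4.1. Model Reformulation

**Lemma 1.** *Under Assumptions 2 and 3,*
$$V_s(\boldsymbol x)=\min_{\boldsymbol b\in\mathbb R^J}F(\boldsymbol b),\qquad F(\boldsymbol b)=\Phi(\boldsymbol b)+\sum_{j=1}^J\mathbb E[Z_j-b_j]_+,\tag{4}$$
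*where $J\le2T(G+1)$ and $\Phi$ is a known closed convex function that is bounded on its compact domain. Each $Z_j$ is a known multiple of some $\zeta_{st}$. The standard deviations $\sigma_j$ of the $Z_j$ are positive and sum to $\sigma_s(\boldsymbol x)$. With $p_j(z)=\mathbb P\{Z_j>z\}$, every minimizer $\boldsymbol b^*$ satisfies $\gamma\le p_j(b_j^*)\le1-\gamma$.*

The variable $b_j$ is a scaled cumulative reserve, and $p_j(z)$ is the marginal value of raising it at level $z$.

A *curve* is a right-continuous nonincreasing function $q:\mathbb R\to[0,1]$. For curves $\boldsymbol q=(q_1,\dots,q_J)$, let $\boldsymbol b(\boldsymbol q)$ be the minimizer of least Euclidean norm of
$$\Phi(\boldsymbol b)-\sum_j\int_0^{b_j}q_j(z)\,dz.\tag{5}$$
Taking $q_j=p_j$ recovers (4) up to a constant.

### 4.2. Replacement Principle

**Lemma 2.** *For each $j$, let $\nu_j$ and $\nu_j'$ be finite signed measures on curves. Suppose that, for every $z$, they have the same image under $q\mapsto q(z)$. Then $\bigotimes_j\nu_j$ and $\bigotimes_j\nu_j'$ have the same image under $\boldsymbol q\mapsto\boldsymbol b(\boldsymbol q)$.*

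For independent random curves, the lemma says that the law of the optimizer ignores all dependence between different points of a curve. It therefore suffices to correct the noise at each level $z$ separately, even though $\Phi$ couples the decisions. The statement was suggested by the multilinearity of mixed Monge–Ampère measures (see Alesker 2019), but its proof is elementary.

### 4.3. Correction of a Single Count

Fix a smooth, real, even function $\hat K$ that is supported in $[-1,1]$ and equals $1$ near zero. Its inverse Fourier transform $K(v)=\frac1{2\pi}\int\hat K(\omega)e^{-i\omega v}d\omega$ decays faster than any power, and it satisfies $\int K=1$ and $\int v^2K(v)\,dv=0$. For $1\le k\le m$, $D=\sqrt{mk}$ and an integer $X\ge0$, define
$$K_X(u)=\frac1{2\pi}\int\hat K\Big(\frac\omega D\Big)\Big(1+\frac{i\omega}m\Big)^Xe^{-i\omega u}\,d\omega.$$

**Lemma 3.** *(i) If $X$ is Poisson with mean $mp$, then $\mathbb EK_X(u)=DK(D(u-p))$.*

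*(ii) There is a constant $C_0$, depending only on $K$, with the following property. For every integer $M\ge0$ and $A=C_0e^{kM/m}$,*
$$K_X=(1+A)K_X^1-AK_X^0\qquad(0\le X\le M),$$
*where $K_X^0$ and $K_X^1$ are positive probability densities. Their quantile functions $Q_X^\iota$, $\iota\in\{0,1\}$, are nondecreasing in $X$ and satisfy*
$$|Q_X^\iota(v)-X/m|\le D^{-1}\min\{v,1-v\}^{-1/3}.$$

Part (i) replaces noise of size $m^{-1/2}$ by signed noise of size $(mk)^{-1/2}$. Part (ii) expresses this correction through monotone curves, so every program that we solve remains convex.

**Algorithm 1 (Estimate of $V_s(\boldsymbol x)$).**

**Input:** the $N$ days of scenario $s$ and a number $k\in[1,m]$, where $n=\lfloor N/(J+2)\rfloor$ and $m=n/8$.

1. **Split the sample.** Form disjoint blocks $0,1,\dots,J+1$ of $n$ days each.
2. **Find windows.** Let $\hat p_j^0$ be the empirical version of $p_j$ in block $0$. Set
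$$\underline b_j=\inf\{z:\hat p_j^0(z)\le1-\gamma/2\},\qquad\bar b_j=\inf\{z:\hat p_j^0(z)\le\gamma/2\}.$$
For a function $q$, let $\mathcal T_jq$ equal $1$ on $(-\infty,\underline b_j)$, $0$ on $[\bar b_j,\infty)$, and $q$ clipped to $[0,1]$ in between.
3. **Draw counts.** Draw independent Poisson variables $M_1,\dots,M_J$ with mean $m$. If any exceeds $n$, let every $\hat\nu_j$ be the unit mass at $\mathcal T_j0$ and go to Step 5. Otherwise, let $X_j(z)$ count the days with $Z_j>z$ among the first $M_j$ days of block $j$.
4. **Build curves.** Apply Lemma 3 with $M=M_j$, and call the resulting constant $A_j$. Let $\nu_j^\iota$ be the law of the curve $\mathcal T_j[z\mapsto Q^\iota_{X_j(z)}(v)]$ for $v$ uniform on $(0,1)$. Set $\hat\nu_j=(1+A_j)\nu_j^1-A_j\nu_j^0$.
5. **Evaluate.** Let $\hat F$ be the empirical version of $F$ in block $J+1$.

**Output:** $\tilde V_s(\boldsymbol x)=\int\hat F(\boldsymbol b(\boldsymbol q))\,d\big(\bigotimes_j\hat\nu_j\big)(\boldsymbol q)$.

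### 4.4. Performance Guarantee

In this subsection, $a=2$ in general and $a=3$ if reserves are ample.

**Lemma 4.** *Suppose Assumptions 1–3 hold. There is $c_0>0$, depending only on $G,T,\gamma$, such that for $1\le k\le c_0N$,*
$$|\mathbb E\tilde V_s(\boldsymbol x)-V_s(\boldsymbol x)|\le\frac{C\sigma_s(\boldsymbol x)}{(Nk)^{a/2}},\qquad\|\tilde V_s(\boldsymbol x)-V_s(\boldsymbol x)\|_{\psi_1}\le C\sigma_s(\boldsymbol x)\Big(\frac1{\sqrt N}+\frac{e^{8Jk}}N\Big).$$

The exponential factor multiplies only a term of order $1/N$. This allows us to take $k$ of order $\min\{N,\log S\}$ without losing the rate $(NS)^{-1/2}$.

**Theorem 3.** *Suppose Assumptions 1–3 hold. Let $\beta\in(0,1)$, $\Lambda=\log(4|\mathcal X|/\beta)$ and $N\ge C\Lambda$. There is a randomized, data-driven function $U$ such that, with probability at least $1-\beta$,*
$$V(\boldsymbol x)\le U(\boldsymbol x)\le V(\boldsymbol x)+C\sigma(\boldsymbol x)\,\rho_a(N,S/\Lambda^2)\qquad\text{for all }\boldsymbol x\in\mathcal X.$$
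*On this event, minimizers $\hat{\boldsymbol x}$ of $U$ and $\boldsymbol x^*$ of $V$ satisfy*
$$V(\hat{\boldsymbol x})\le U(\hat{\boldsymbol x})\le V^*+C\sigma(\boldsymbol x^*)\,\rho_a(N,S/\Lambda^2).$$

Since $\rho_a(N,S/\Lambda^2)\le C\Lambda\rho_a(N,S)$, Theorems 1 and 3 match in both $N$ and $S$ when the other parameters are fixed. The certificate holds at the optimized plan. We do not claim optimal dependence on $\Lambda$, $G$, $T$ or $\gamma$.

## 5. Value of Log-concavity and Reserve Capacity

The same arguments give the rate when log-concavity is dropped.

**Theorem 4.** *Replace Assumption 2 by the condition that all turbine outputs and forecasts lie in $[0,2]$. Then Theorem 3 holds with $a=1$ and with $B(\boldsymbol x)=2(WC+LS)T\sum_wx_w$ in place of $\sigma(\boldsymbol x)$. Theorem 1 holds with $(a,R)=(1,1)$ when (2) is replaced by a family of symmetric three-point laws.*

This lower bound is essentially the coin bound of Tian et al. (2017) and Vinayak et al. (2019). The upper bound shows that coupled operating problems are no harder in $N$ and $S$. Table 1 compares the three cases.

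**Table 1.** Optimal errors, up to constants, with all parameters other than $N$ and $S$ fixed.

| Resources | Rate | Limit as $S\to\infty$ | Largest order of $S$ with rate $(NS)^{-1/2}$ |
|---|---|---|---|
| Bounded | $\rho_1$ | $N^{-1}$ | $1$ |
| Log-concave | $\rho_2$ | $N^{-2}$ | $N\log^2N$ |
| Log-concave, ample reserves | $\rho_3$ | $N^{-3}$ | $N^2\log^3N$ |

The last column shows how finely a record of $NS$ days can be divided without losing the accuracy of a single sample of that size. Without log-concavity, only a bounded number of scenarios is possible in the worst case. With it, the number of scenarios can exceed the number of days in each.

## 6. Conclusion

Under Assumptions 1–3, the margin of order $N^{-1/2}$ in joint wind planning can be reduced to order $\rho_2(N,S)$, and no method can reduce it further. A common Wasserstein multiplier cannot go below $1/N$.

Two qualifications matter in practice. For $S$ polynomial in $N$ and reserves that are not ample, the possible gain over $1/N$ is only logarithmic. Also, Algorithm 1 involves $2^J$ integrals, and our constants grow exponentially with $GT$. Efficient rules and line constraints estimated from data remain open.

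## Appendix A. Proofs for Section 3

We say that a function has a *jump of order $a$* if it is $C^{a-1}$ near zero, is $C^a$ on each side of zero, and has distinct finite one-sided limits of its $a$th derivative at zero.

**Lemma 5.** *If $v$ has a jump of order $a$, there are $c,\delta_0>0$ with the following property. For $0<\delta\le\delta_0$ and every integer $k\ge a$, there are probability measures $\pi_0,\pi_1$ on $[-\delta,\delta]$ that have equal moments up to order $k$ and satisfy $\int v\,d\pi_1-\int v\,d\pi_0\ge c(\delta/k)^a$.*

**Proof.** Let $E$ be the uniform distance on $[-\delta,\delta]$ from $v$ to the polynomials of degree at most $k$. The Hahn–Banach and Riesz theorems give a signed measure of total variation one that annihilates these polynomials and integrates $v$ to $E$. Twice its positive and negative parts are probability measures with a gap of $2E$. It remains to bound $E$ from below.

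Subtract a multiple of $\theta^a$ and rescale. We may then assume that $v^{(a)}$ is within $1/8$ of $0$ on $[-\delta_0,0)$ and within $1/8$ of $1$ on $(0,\delta_0]$. Put $h=\delta/(8ak)$, and let $\Delta_h$ be the forward difference operator. The quantity $h^{-a}\Delta_h^av(\theta)$ is an average of $v^{(a)}$ over $[\theta,\theta+ah]$.

Suppose a polynomial $\Pi$ of degree at most $k$ is within $(h/2)^a/8$ of $v$. Then $\Pi_1=h^{-a}\Delta_h^a\Pi$ satisfies
$$\Pi_1(-ah)\le\tfrac14,\qquad\Pi_1(0)\ge\tfrac34,\qquad|\Pi_1|\le\tfrac54\ \text{ on }[-\delta/2,\delta/2].$$
Bernstein's inequality for polynomials gives $|\Pi_1'(\theta)|\le\frac54k(\delta^2/4-\theta^2)^{-1/2}\le3k/\delta$ for $|\theta|\le\delta/4$. Hence $\Pi_1(0)-\Pi_1(-ah)\le3/8$, a contradiction. ∎

**Proof of Theorem 1.**

*Step 1: The operating cost.* Define
$$\varphi_\theta(r)=\tfrac5{24}r+\mathbb E_\theta[Z-r]_+,\qquad w_R(\theta)=\min_{0\le r\le R}\varphi_\theta(r),\qquad v=w_R+w_1.$$
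For $x=1$, the dispatch is $R$, so the downward and upward reserve limits are $R$ and $1$. If the investment cost is $1-\mu$, symmetry gives
$$V(1)-V(0)=\bar v-\mu,\qquad\bar v=\frac1S\sum_sv(\theta_s)\in[0,\tfrac12].\tag{6}$$

From (2), $\mathbb P_\theta\{Z>1/2\}=5/24-\theta/12$. The density equals $H_\theta=7/12+\theta/6$ on $[0,1/2]$ and has slope $-\lambda_\theta$ on $[1/2,1]$, where $\lambda_\theta=2/3+4\theta/3$. Therefore
$$\varphi_\theta(\tfrac12+z)=\varphi_\theta(\tfrac12)+\frac{\theta z}{12}+\frac{H_\theta z^2}2-\frac{\lambda_\theta[z]_+^3}6,\qquad|z|\le\tfrac12.$$
The term $\varphi_\theta(1/2)$ is affine in $\theta$, with slope $1/36-1/16=-5/144$.

For small $\theta\ge0$, both $w_{1/2}$ and $w_1$ equal $\varphi_\theta(1/2)-\theta^2/(288H_\theta)$. For small $\theta\le0$, we have $w_{1/2}(\theta)=\varphi_\theta(1/2)$. On that side, the implicit function theorem shows that $w_1$ extends analytically through zero, with
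$$w_1(\theta)=\varphi_\theta(\tfrac12)-\frac{\theta^2}{288H_\theta}+\frac{\lambda_0}6\Big(\frac\theta{12H_0}\Big)^3+O(\theta^4).$$
Thus $v$ has a jump of order $a$, and $v'(0)=-5/72$.

*Step 2: Reduction to testing.* Suppose two priors on $(\theta_s)$ give data distributions within total variation $1/20$. Suppose also that $\bar v\le\mu-\tau$ under the first and $\bar v\ge\mu+\tau$ under the second, each with probability at least $24/25$.

The probability of building under the first prior and that of not building under the second sum to at least $19/20$. By (6), under one of the priors the excess cost is at least $\tau$ with probability at least $19/40-1/25>2/5$. The same then holds for some fixed $(\theta_s)$. We call such a value $\tau$ *unavoidable*.

*Step 3: The term $(NS)^{-1/2}$.* Write $f_\theta=f_0(1+\theta\eta)$, where $|\eta|\le2$ and $\mathbb E_0\eta=0$. Let all $\theta_s$ equal $\theta_0=c_1/\sqrt{NS}$, or let all equal $-\theta_0$. In either case, the $\chi^2$ divergence of the data from their law at $\theta=0$ is at most $(1+4\theta_0^2)^{NS}-1\le e^{4c_1^2}-1$. Take $c_1$ small. Since $v'(0)\ne0$, Step 2 shows that $c(NS)^{-1/2}$ is unavoidable.

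*Step 4: The remaining terms.* Put $k=\min\{3N,\lceil\log(20S)\rceil\}\ge3$. We have
$$(Nk)^{-a/2}\ge c\big[(N\log(e+S))^{-a/2}+N^{-a}\big].$$
It suffices to show that either $c(Nk)^{-a/2}$ is unavoidable or $(Nk)^{-a/2}\le C(NS)^{-1/2}$. The latter holds for $S\le2$, so let $S\ge3$.

Form $\lfloor S/3\rfloor$ triples of scenarios, give each triple parameters $(\theta,-\theta/2,-\theta/2)$, and set the remaining parameters to zero. The cost of a triple is $\tilde v(\theta)=v(\theta)+2v(-\theta/2)$. Its $a$th derivative jumps by $1-2(-1/2)^a\ne0$ times the jump of $v^{(a)}$. The linear terms cancel, so $|\tilde v(\theta)-\tilde v(0)|\le C\theta^2$ near zero.

Apply Lemma 5 to $\tilde v$ with $\delta=\delta_0\sqrt{k/(3N)}$, where $\delta_0\le1/10$. Draw the parameters of the triples independently from $\pi_0$, or independently from $\pi_1$.

The likelihood ratio of a triple relative to $\theta=0$ is
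$$\prod_{i=1}^{3N}(1+\theta\eta_i)=\sum_{l=0}^{3N}\theta^lY_l,$$
where, under $\theta=0$, the $\eta_i$ are independent, centered and bounded by $2$. By orthogonality, $\|Y_l\|_2\le2^l\binom{3N}l^{1/2}$. For $l>k$, it follows that $\delta^l\|Y_l\|_2\le(2\delta_0\sqrt e)^l\le e^{-l}$. The moments of order at most $k$ cancel, so the total variation for one triple is at most $\sum_{k<l\le3N}e^{-l}\le1/(20S)$. For all the data, it is at most $1/20$.

Denote the difference between the two prior means of $\bar v$ by $4\tau$. Then $\tau\ge c(\delta/k)^a\ge c(Nk)^{-a/2}$. Under each prior, the standard deviation of $\bar v$ is at most $C\delta^2/\sqrt S\le Ck/(N\sqrt S)$.

If this bound is at most $\tau/5$, take $\mu$ midway between the means. Chebyshev's inequality and Step 2 show that $\tau$ is unavoidable.

Otherwise, $(Nk)^{-a/2}\le Ck/(N\sqrt S)$. Since $k\le3N$, this forces $S\le CN^6$, and hence $k\le C\sqrt N$. Substituting back gives $(Nk)^{-a/2}\le C(NS)^{-1/2}$.

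The statement on certificates follows by intersecting the event of large excess cost with the event that the certificate is valid. ∎

**Proof of Theorem 2.** Use the system of Section 3.1 with $R=1/2$, but set $UR=1$. Zero upward reserve is then optimal under every distribution. There are two independent sites, and a plan places one turbine at exactly one of them. In every scenario, the error has density $f_0$ at site 1 and $f_{-1/2}$ at site 2. The variances are $13/48$ and $1/3$.

Let $p_w$ and $\hat p_w$ be the true and empirical tail functions at site $w$ in one scenario. The true optimal downward reserve is $1/2$ at both sites. Hence $\hat V_s-V_s$ equals a centered average of $N$ bounded variables minus the gain from refitting the reserve, which is
$$Y_w=\int_0^{1/2}[5/24-\hat p_w(z)]_+\,dz.$$
Since $p_w\ge5/24$ on $[0,1/2]$, we have $\mathbb EY_w^2\le C/N$. Thus $\hat V_s$ has variance at most $C/N$.

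At site 2, $p_2\ge1/4$ on this interval, so Hoeffding's inequality gives $\mathbb EY_2\le e^{-cN}$. At site 1, put $z_N=1/2-N^{-1/2}$. Then
$$Y_1\ge N^{-1/2}[5/24-\hat p_1(z_N)]_+,\qquad p_1(z_N)=\frac5{24}+\frac7{12\sqrt N}.$$
By the central limit theorem and Fatou's lemma, $\mathbb EY_1\ge4c_1/N$ for some $c_1>0$ and all large $N$.

Choose the investment costs so that site 1 is truly more expensive by $c_1/N$. For large $N$, the value of $\hat V^0$ at site 1 minus its value at site 2 has mean at most $-2c_1/N$ and variance at most $C/(NS)$. For $S\ge CN$, it is negative with probability at least $0.95$.

The sample standard deviations converge in $L^1$ as $N\to\infty$. By Markov's inequality, for large $N$ and every $S$, their average is smaller at site 1 with probability at least $0.95$. On both events, (3) selects site 1 for every $\kappa\ge0$. ∎

## Appendix B. Proofs for Section 4

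We use the following published facts. Let $Z$ be centered and log-concave, with standard deviation $\sigma>0$, density $f$ and tail function $p$.

- **(F1)** We have $1/e\le p(0)\le1-1/e$, $f\le1/\sigma$, and $\mathbb P\{|Z|>z\sigma\}\le e^{1-z}$ (Lovász and Vempala 2007, Section 5). In particular, $\sigma/4\le\mathbb E|Z|\le\sigma$ and $\|Z\|_{\psi_1}\le C\sigma$.
- **(F2)** The function $I(u)=f(p^{-1}(u))$ is concave on $(0,1)$, and $I(1/2)\ge1/(\sqrt{12}\,\sigma)$ (Bobkov and Ledoux 2019, Appendix B). Consequently, on $[\epsilon,1-\epsilon]$ it is at least $\epsilon/(\sqrt3\,\sigma)$ and has Lipschitz constant at most $1/(\epsilon\sigma)$.
- **(F3)** For any law, the empirical tail function of $n$ independent observations satisfies $\mathbb P\{\sup|\hat p-p|>y\}\le2e^{-2ny^2}$ (Massart 1990).
- **(F4)** Independent centered variables satisfy $\|\sum_iY_i\|_\ell\le C\sqrt\ell\,(\sum_i\|Y_i\|_{\psi_1}^2)^{1/2}+C\ell\max_i\|Y_i\|_{\psi_1}$. This is the moment form of Bernstein's inequality (Vershynin 2018, Theorem 2.8.1).

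**Proof of Lemma 1.** Fix a period. Order the units so that $DA_1\le\dots\le DA_G$, and put $DA_0=0$ and $DA_{G+1}=WC$. Let $R_i=\sum_{g\le i}\underline r_{tg}$, with $R_0=0$. A positive error is optimally absorbed in this order, at cost
$$\sum_{i=0}^G(DA_{i+1}-DA_i)[\zeta-R_i]_+.$$
The coefficients are nonnegative and sum to $WC$. Negative errors give an analogous expression in $-\zeta$, whose coefficients sum to $LS$.

Absorb the coefficients into the errors and thresholds to obtain $Z_j$ and a linear map $\boldsymbol y\mapsto\boldsymbol b$. Drop the terms with $Z_j=0$ almost surely. They vanish because $b_j\ge0$, and the sample identifies them almost surely because all other $Z_j$ have densities. Define $\Phi(\boldsymbol b)$ as the least day-ahead cost among schedules that map to $\boldsymbol b$. Assumption 3 gives the stated properties of $\Phi$, and (4) follows.

Since $b_j\ge0$, (F1) gives $p_j(b_j^*)\le1-1/e\le1-\gamma$. Now suppose that an optimal schedule has $\mathbb P\{\zeta>R_G\}<\gamma$ in a period with nondegenerate error. By (F1), $R_G>0$. Lower the last positive downward reserve by a small $\delta>0$. This saves at least $\gamma\,WC\,\delta$. It adds at most $WC\,\delta\,\mathbb P\{\zeta>R_G-\delta\}$ to the expected real-time cost, which is strictly less. This contradicts optimality. Hence every $R_i$ is exceeded with probability at least $\gamma$. Upward reserves are treated in the same way. ∎

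**Proof of Lemma 2.** Add $\eta\sum_jb_j^2$ to (5), with $\eta>0$, and call the unique minimizer $\boldsymbol b^\eta(\boldsymbol q)$. It is continuous under local $L^1$ convergence of the curves, and it tends to $\boldsymbol b(\boldsymbol q)$ as $\eta\downarrow0$. Both maps are therefore measurable. By dominated convergence against bounded continuous functions, it suffices to prove the claim for $\boldsymbol b^\eta$.

Fix $q_2,\dots,q_J$. Omit the integral of $q_1$ from the objective, set $b_1=z$, and minimize over the other coordinates. The resulting value $\Gamma(z)$ is closed and strictly convex, and its domain is a compact interval. The minimizing coordinates are unique and form a continuous function of $z$ that does not depend on $q_1$.

The coordinate $b_1^\eta$ minimizes $\Gamma(z)-\int_0^zq_1$. Let $\Gamma_+'$ be the right derivative of $\Gamma$. Set it to $-\infty$ to the left of the domain, and to $+\infty$ from the right endpoint onward. Strict convexity and right-continuity of $q_1$ give
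$$b_1^\eta>z\iff q_1(z)>\Gamma_+'(z).$$
By hypothesis, this set has equal measure under $\nu_1$ and $\nu_1'$ for every $z$. The images of the two measures under $b_1^\eta$ thus agree, and so do their images under the whole vector $\boldsymbol b^\eta$.

By Fubini's theorem, we may replace $\nu_1$ by $\nu_1'$ in the product. Repeating the argument for $j=2,\dots,J$ proves the claim. ∎

**Proof of Lemma 3.** Part (i) follows from $\mathbb E(1+i\omega/m)^X=e^{i\omega p}$.

For part (ii), note that $K_X$ is real and integrates to one. Put $\delta=D/m=\sqrt{k/m}\le1$ and $\chi(z)=\log(1+iz)-iz$. Then
$$K_X(u)=\frac D{2\pi}\int_{-1}^1\hat K(z)\,e^{X\chi(\delta z)}\,e^{-izD(u-X/m)}\,dz.$$
Since $\chi'(z)=z/(1+iz)$, we have $|\chi(\delta z)|\le\delta^2/2$ on $[-1,1]$, and the first four derivatives of $z\mapsto\chi(\delta z)$ are bounded by $C\delta^2$. Hence $e^{X\chi(\delta z)}$ and its first four derivatives are bounded by $C(1+X\delta^2)^4e^{X\delta^2/2}\le Ce^{kX/m}$.

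Define the probability density
$$K_X^0(u)=\tfrac32D\,(1+D|u-X/m|)^{-4}.$$
Bounding the integral directly, and also after four integrations by parts, gives $|K_X|\le AK_X^0/16$ for $X\le M$ if $C_0$ is large enough. Thus $K_X^1=(K_X+AK_X^0)/(1+A)$ is a positive probability density, and $K_X^1\le2K_X^0$. Under either density, each tail beyond distance $y/D$ from $X/m$ has mass at most $y^{-3}$. This gives the quantile bound.

For monotonicity, the definition of $K_X$ yields $K_{X+1}=K_X-K_X'/m$. Using also $D\le m$, we obtain
$$\int_u^\infty(K_{X+1}-K_X)=\frac{K_X(u)}m,\qquad\int_u^\infty(K_{X+1}^0-K_X^0)=\int_{u-1/m}^uK_X^0\ge\frac{K_X^0(u)}{16m}.$$
Since $|K_X|\le AK_X^0/16$, both $K_X^0$ and $K_X^1$ increase stochastically in $X$ for $0\le X\le M$. ∎

**Proof of Lemma 4.** Write $\sigma=\sigma_s(\boldsymbol x)$ and suppress $\boldsymbol x$. Take $c_0$ small enough that $k\le m$. Let $\hat p_j$ be the empirical tail function in block $J+1$, and put $\hat d_j=\sup|\hat p_j-p_j|\le1$.

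*Step 1: A bound valid for all samples.* Consider any curves $q_j$ in the range of $\mathcal T_j$. Put $\boldsymbol b=\boldsymbol b(\boldsymbol q)$ and $d_j=\sup_{[\underline b_j,\bar b_j)}|q_j-p_j|$. Optimality in (5) and the definition of $\hat F$ give
$$0\le F(\boldsymbol b)-F(\boldsymbol b^*)\le\sum_j\int_{b_j^*}^{b_j}(q_j-p_j),\tag{7}$$
$$\hat F(\boldsymbol b)-\hat F(\boldsymbol b^*)=F(\boldsymbol b)-F(\boldsymbol b^*)-\sum_j\int_{b_j^*}^{b_j}(\hat p_j-p_j).\tag{8}$$

Let $L_j^0$ and $L_j^1$ be the averages of $|Z_j|$ in blocks $0$ and $J+1$. Markov's inequality gives $|\underline b_j|,|\bar b_j|\le2L_j^0/\gamma$. The $L^1(\mathbb R)$ distances of $q_j$, $p_j$ and $\hat p_j$ from the indicator of $(-\infty,0)$ are at most $|\underline b_j|+|\bar b_j|$, $\sigma_j$ and $L_j^1$, respectively. Hence the cost differences in (7) and (8) are bounded in absolute value by
$$L=C\sum_j(L_j^0+L_j^1+\sigma_j).$$
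By (F1) and (F4), $\|L\|_\ell\le C\sigma(1+\ell/n)$.

*Step 2: A quadratic bound.* Let $\mathcal G$ be the event that $\sup|\hat p_j^0-p_j|\le\gamma/4$ for all $j$. By (F3), $\mathbb P(\mathcal G^c)\le Ce^{-cn}$. On $\mathcal G$, both $p_j(\bar b_j)$ and $1-p_j(\underline b_j)$ lie in $[\gamma/4,3\gamma/4]$. The window therefore contains $b_j^*$, and by (F2) the density of $Z_j$ is at least $c/\sigma_j$ on it.

Let $b_j'$ be the projection of $b_j$ onto the window, and define
$$E_j=\int_{b_j^*}^{b_j}\big(p_j(b_j^*)-p_j(z)\big)\,dz.$$
On $\mathcal G$,
$$E_j\ge\frac c{\sigma_j}(b_j'-b_j^*)^2+\frac\gamma4|b_j-b_j'|.\tag{9}$$
The vector $(p_j(b_j^*))_j$ is a subgradient of $\Phi$ at $\boldsymbol b^*$, so $\sum_jE_j\le F(\boldsymbol b)-F(\boldsymbol b^*)$.

The parts of the integrals in (7) that lie outside the windows are nonpositive. Thus
$$F(\boldsymbol b)-F(\boldsymbol b^*)\le\sum_jd_j|b_j'-b_j^*|\le C\Big(\sum_j\sigma_jd_j^2\Big)^{1/2}\Big(\sum_jE_j\Big)^{1/2}.$$
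Moreover, (9) gives $\hat d_j|b_j-b_j^*|\le C(\sigma_j\hat d_j^2+E_j)$. We conclude that, on $\mathcal G$,
$$F(\boldsymbol b)-F(\boldsymbol b^*)\le C\sum_j\sigma_jd_j^2,\qquad|\hat F(\boldsymbol b)-\hat F(\boldsymbol b^*)|\le C\sum_j\sigma_j(d_j^2+\hat d_j^2).\tag{10}$$

*Step 3: Fluctuations.* Let $\mathcal E$ be the event that $\mathcal G$ holds and all $M_j\le n$. Then $\mathbb P(\mathcal E^c)\le Ce^{-cn}$. The measure $\bigotimes_j\hat\nu_j$ always has total mass one and total variation at most $Ce^{8Jk}$.

On $\mathcal E$, put $\Delta_j=\sup_z|X_j(z)/m-p_j(z)|$. By Lemma 3, the curve with parameter $v$ has $d_j\le\Delta_j+D^{-1}\min\{v,1-v\}^{-1/3}$. The last factor is square integrable in $v$, and $D^2\ge m$. Therefore
$$|\tilde V_s-\hat F(\boldsymbol b^*)|\le Ce^{8Jk}\Big[\sum_j\sigma_j\Big(\Delta_j^2\mathbf 1_{\mathcal E}+\hat d_j^2+\frac1n\Big)+L\mathbf 1_{\mathcal E^c}\Big].$$

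We have $m\Delta_j\le|M_j-m|+\sup_z|X_j(z)-M_jp_j(z)|$. The Poisson Chernoff bound on $\{M_j\le8m\}$, together with (F3) conditionally on $M_j$, gives $\|\Delta_j^2\mathbf 1_{\mathcal E}\|_{\psi_1}\le C/n$. Likewise, $\|\hat d_j^2\|_{\psi_1}\le C/n$. By the Cauchy–Schwarz inequality,
$$\|L\mathbf 1_{\mathcal E^c}\|_\ell\le C\sigma(1+\ell/n)e^{-cn/\ell}\le C\sigma\ell/n.$$
Finally, (F4) gives $\|\hat F(\boldsymbol b^*)-V_s\|_{\psi_1}\le C\sigma/\sqrt n$. These bounds prove the second assertion.

*Step 4: Bias.* For the analysis only, extend blocks $1,\dots,J$ by infinitely many independent days. Let $V^\circ$ be the output when the curves are built from $M_j$ days even if $M_j>n$. By Step 1,
$$|V^\circ-\tilde V_s|\le2L\prod_j(1+2A_j)\,\mathbf 1\{\max_jM_j>n\}.$$
The variable $L$ is independent of the $M_j$, and $\mathbb Ee^{2kM_j/m}=\exp(m(e^{2k/m}-1))\le e^{7k}$. Hence $\mathbb E|V^\circ-\tilde V_s|\le C\sigma e^{4Jk-cn}\le C\sigma e^{-cn/2}$ if $c_0$ is small.

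Condition on block $0$. The other blocks are independent. The conditional mean of $V^\circ$ is therefore the integral of $F(\boldsymbol b(\boldsymbol q))$ against $\bigotimes_j\bar\nu_j$, where $\bar\nu_j$ is the conditional mean of the $j$th signed measure. It is finite because $\mathbb EA_j<\infty$.

For each $z$, the count $X_j(z)$ is Poisson with mean $mp_j(z)$. If $z\in[\underline b_j,\bar b_j)$, Lemma 3 shows that the image of $\bar\nu_j$ under $q\mapsto q(z)$ is the signed density $DK(D(\cdot-p_j(z)))$, pushed forward by clipping to $[0,1]$. For other $z$, it is the unit mass at $0$ or $1$. The same images arise when the signed measure $K(v)\,dv$ is placed on the curves $\mathcal T_j(p_j+v/D)$. Lemma 2 now gives the exact identity
$$\mathbb E[V^\circ\mid\text{block }0]-V_s=\int_{\mathbb R^J}\Psi(\boldsymbol v/D)\prod_jK(v_j)\,d\boldsymbol v,\tag{11}$$
where $\Psi(\boldsymbol\tau)=F(\boldsymbol b(\boldsymbol q))-V_s$ for $q_j=\mathcal T_j(p_j+\tau_j)$.

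On $\mathcal G$, (10) gives $0\le\Psi(\boldsymbol\tau)\le C\sigma\max_j\tau_j^2$. By Step 1, $\mathcal G^c$ contributes at most $C\sigma e^{-cn}$ to the bias. Since $D\le n$, all exponentially small terms are at most $C\sigma D^{-3}$. The bias is thus at most $C\sigma D^{-2}$, which proves the case $a=2$.

*Step 5: Ample reserves.* With identical units, each threshold is either fixed at zero or is a multiple of a total reserve. Let $\mathcal J$ index the latter. For $j\in\mathcal J$, the price per unit of $b_j$ is $u_j=DR/(WC-DA)$ or $u_j=UR/(LS-UA)$, so $u_j\in[\gamma,1/3]$.

Let $\Phi_0$ be the minimum generation cost. On its domain, $\Phi(\boldsymbol b)\ge\Phi_0+\sum_{j\in\mathcal J}u_jb_j$. By Definition 1, every choice of $b_j\in[0,\operatorname{ess\,sup}Z_j]$ for $j\in\mathcal J$ is feasible and gives equality.

Suppose that $\mathcal G$ holds and $\max_j|\tau_j|\le\min\{\gamma/8,\,1/e-1/3\}$. If $\Phi$ is replaced by its affine lower bound, problem (5) separates, and its unique solution is $b_j=p_j^{-1}(u_j-\tau_j)$ for $j\in\mathcal J$. This point lies in the windows and, by (F1), in the region of equality. It is therefore also the unique solution of (5). A change of variables and (F2) give
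$$\Psi(\boldsymbol\tau)=\sum_{j\in\mathcal J}\int_0^{\tau_j}\frac{z\,dz}{I_j(u_j-z)}=\sum_{j\in\mathcal J}\frac{\tau_j^2}{2I_j(u_j)}+O\big(\sigma\max_j|\tau_j|^3\big).$$
For larger $\boldsymbol\tau$, both $\Psi$ and the quadratic term are $O(\sigma\max_j\tau_j^2)$, so the same remainder bound holds. The quadratic term integrates to zero in (11), because $\int v^2K(v)\,dv=0$. The bias is therefore at most $C\sigma D^{-3}$. ∎

**Proof of Theorem 3.** Put $S'=S/\Lambda^2$. Decrease $c_0$ so that $8Jc_0\le1/8$ for all $J\le2T(G+1)$, and take
$$k=\max\big\{1,\ c_0\min\{N,\log(e+S')\}\big\}.$$
Run Algorithm 1 with independent randomization across scenarios, and set $\tilde V(\boldsymbol x)=\boldsymbol c^\top\boldsymbol x+S^{-1}\sum_s\tilde V_s(\boldsymbol x)$. By Lemma 4, (F4) and a union bound, with probability at least $1-\beta/2$ all plans satisfy
$$|\tilde V(\boldsymbol x)-V(\boldsymbol x)|\le C\sigma(\boldsymbol x)\Big[\frac1{(Nk)^{a/2}}+\frac1{\sqrt{NS'}}+\frac{(e+S')^{1/8}}{N\sqrt{S'}}\Big].$$
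If $S'\le N^4$, the last term is at most $C(NS')^{-1/2}$. Otherwise, it is at most $CN^{-3/2}(S')^{-1/4}\le C(N\log(e+S'))^{-3/2}$. The bracket is thus at most $C\rho_a(N,S')$.

It remains to estimate the scale. Let $\hat\sigma_s(\boldsymbol x)$ be the sample mean of $(WC+LS)\sum_t|\zeta_{st}|$, and let $\hat\sigma(\boldsymbol x)$ be the root mean square of these $S$ numbers. By (F1), $\mathbb E\hat\sigma_s\in[\sigma_s/4,\sigma_s]$. For $\ell\ge2$, Minkowski's inequality and (F4) give
$$\Big\|\Big(\frac1S\sum_s(\hat\sigma_s-\mathbb E\hat\sigma_s)^2\Big)^{1/2}\Big\|_\ell\le C\sigma(\boldsymbol x)\Big(\sqrt{\frac\ell N}+\frac\ell N\Big).$$
Take $\ell=2\Lambda$ and use $N\ge C\Lambda$. By Markov's inequality and a union bound, $\sigma(\boldsymbol x)/8\le\hat\sigma(\boldsymbol x)\le2\sigma(\boldsymbol x)$ for all plans with probability at least $1-\beta/2$.

For a large enough constant $C_1$, the function
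$$U(\boldsymbol x)=\tilde V(\boldsymbol x)+C_1\hat\sigma(\boldsymbol x)\rho_a(N,S')$$
satisfies the first assertion. The second follows from $U(\hat{\boldsymbol x})\le U(\boldsymbol x^*)$. ∎

## Appendix C. Proof for Section 5

**Proof of Theorem 4.**

*Upper bound.* Representation (4) holds without Assumption 2 if we keep all terms with nonzero coefficients. We have $|Z_j|\le B_j$ for known numbers $B_j$ that sum to $B(\boldsymbol x)$. Run Algorithm 1 with the fixed windows $[-B_j,B_j]$. The functions $q_j$, $p_j$ and $\hat p_j$ agree outside these windows. Hence (7) and (8) give, for every sample,
$$0\le F(\boldsymbol b)-F(\boldsymbol b^*)\le2\sum_jB_jd_j,\qquad|\hat F(\boldsymbol b)-\hat F(\boldsymbol b^*)|\le2\sum_jB_j(d_j+\hat d_j).$$

Repeat Steps 3 and 4 of the proof of Lemma 4, with these bounds in place of (10), with $L=4B(\boldsymbol x)$, and with $\mathcal G$ the sure event. The bias is at most $CB(\boldsymbol x)/D$, and the $\psi_1$ norm of the error is at most $CB(\boldsymbol x)e^{8Jk}/\sqrt N$. With $k$ as in the proof of Theorem 3, the error of $\tilde V$ is, with probability at least $1-\beta$ and for all plans, at most
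$$CB(\boldsymbol x)\Big[\frac1{\sqrt{Nk}}+\frac{(e+S')^{1/8}}{\sqrt{NS'}}\Big]\le CB(\boldsymbol x)\rho_1(N,S').$$
Adding this known margin to $\tilde V$ gives $U$.

*Lower bound.* Let $Z$ equal each of $1$ and $-1$ with probability $5(1+\theta)/24$, and let it equal $0$ otherwise. The likelihood ratio is again $1+\theta\eta$ with $|\eta|\le2$. Now $v(\theta)=\frac5{12}\min\{1,1+\theta\}$ has a jump of order one.

Steps 2 and 3 of the proof of Theorem 1 apply, since $v(\theta_0)-v(-\theta_0)=5\theta_0/12$. In Step 4, the jump factor is $2$, and the standard deviation of $\bar v$ is at most $C\delta/\sqrt S\le C\sqrt{k/(NS)}$. If this exceeds $\tau/5$, where $\tau\ge c(Nk)^{-1/2}$, then $\sqrt S\le Ck\le C\log(20S)$. In that case $S$ is bounded, and $(Nk)^{-1/2}\le C(NS)^{-1/2}$. The rest of the argument is unchanged. ∎
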